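# On the Size of Robust Global Error Bound Constants for Uncertain Piecewise Linear Inequality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A piecewise linear inequality system with polytope uncertainty has a robust global error bound whenever it is robustly feasible. We ask how large the best constant $\tau$ can be as the radii of the uncertainty sets vary. We assume that the polytopes contain the origin in their interiors and that the nominal solution set is bounded. If all constraints share one radius, then $\tau$ is bounded. If there are several groups of constraints, with one radius per group, then $\tau^\beta$ is integrable over the feasible radii for $0<\beta<1+1/(m_1m_2)$, where $m_1$ and $m_2$ are the two largest group sizes. This threshold is sharp in dimension at least $m_1+m_2$. For independent radii, we find the exact worst-case order of $\operatorname{vol}\{\tau>T\}$ for every tuple of polytopes. It is $T^{-2}(\log T)^{k-2}$ if an explicit rank $k$ of the tuple is at least two, while $\tau$ is bounded if $k=1$. We also bound the mean of $\tau$ for rational data and show that the boundedness assumption cannot be dropped.

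**Keywords:** uncertain inequality systems; error bound; Hoffman constant; polytope uncertainty; matrix pencil

## 1. Introduction

Let $g_j:\mathbb R^n\to\mathbb R$, $j\in J:=\{1,\dots,p\}$, be convex piecewise linear functions, and let $Z_j\subset\mathbb R^{n+1}$ be polytopes with $0\in\operatorname{int}Z_j$. Given nominal coefficients $(\bar a_j,\bar b_j)$, offsets $\tilde\alpha_j\ge0$ and radii $\alpha_j>0$, consider the robust system

$$
(\mathrm{SR}_\alpha)\qquad g_j(x)+a_j^\top x-b_j\le0\quad\forall (a_j,b_j)\in(\bar a_j,\bar b_j)+(\alpha_j+\tilde\alpha_j)Z_j,\quad j\in J.
$$

It has a global error bound if the distance from any point to its solution set is at most a constant $\tau$ times the largest violation at that point.

Chuong and Jeyakumar [1] introduced the radius of robust global error bound for linear systems with interval uncertainty. Chuong [2] computed it for piecewise linear systems with one polytope and one radius. Tan, Guo and Sun [3] then considered $(\mathrm{SR}_\alpha)$, in which every constraint has its own polytope and its own radius. In each case the radius concerns the existence of $\tau$. Since $(\mathrm{SR}_\alpha)$ reduces to a finite linear system, Hoffman's theorem [4] provides a finite $\tau$ exactly when it is feasible. To use the error bound, however, one needs the size of $\tau$. This leads to the following question.

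*How large is the set of radii at which $(\mathrm{SR}_\alpha)$ has a global error bound, but only with a constant greater than $T$?*

Formulas for the best constant of a fixed linear system are given in [5,6], and its boundedness under perturbations is studied in [5,7]. Along one-parameter semialgebraic families, it is bounded by some negative power of the parameter [8, Corollary 4.2]. Sard-type theorems [9,10] show that singular right-hand sides are negligible. Smoothed analyses of conic condition numbers [11,12] perturb the whole data matrix and bound the expected logarithm of the condition number. When the nominal solution set is bounded, Robinson's estimate [13] bounds the volume in our question by $O(1/T)$; see Remark 1. This does not even show that $\tau$ has a finite mean. We know of no earlier improvement of this rate for $(\mathrm{SR}_\alpha)$.

To include the models of both [2] and [3], we divide the constraints into groups of sizes $m_1\ge\dots\ge m_q$ and give each group one radius. For a bounded nominal solution set and $q\ge2$, we prove that the volume is at most of order

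$$
T^{-1-1/(m_1m_2)},
$$

up to a logarithmic factor (Theorem 1). The exponent is attained when $n\ge m_1+m_2$ and the polytopes satisfy a linear independence condition (Theorem 2). For independent radii, we also find the exact worst-case logarithmic factor for every tuple of polytopes (Theorem 3). In particular, under the boundedness assumption, $\tau$ can be unbounded only if both features added in [3] are present: several radii and several shapes.

Section 2 fixes the notation and gives three lemmas. Section 3 contains the main results, an example, a bound on the mean of $\tau$, and a local analysis of unbounded systems. Section 4 concludes the paper.

## 2. Preliminaries

Norms are Euclidean unless indicated otherwise, and matrices carry the operator norm. The unit coordinate vectors are $\mathbf e_i$, and $\mathbf 1$ is the all-ones vector. For $x\in\mathbb R^n$, put $\hat x:=(x,-1)$. We identify $\omega\in\mathbb R^{n+1}$ with the affine function $\omega(x):=\langle\omega,\hat x\rangle$.

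Let $r>0$ be the radius of the largest ball about $0$ contained in every $Z_j$. Define

$$
h_j(x):=\max_{z\in Z_j}z(x)\ge r,\qquad G_j(x):=g_j(x)+\bar a_j^\top x-\bar b_j+\tilde\alpha_jh_j(x).
$$

We call the functions $G_j$ the *nominal data*, and write $G_j=\max_{\ell\in L_j}\ell$ with $L_j\subset\mathbb R^{n+1}$ finite. Every tuple of convex piecewise linear functions occurs in this way, with zero offsets.

Fix a partition $J=J_1\cup\dots\cup J_q$ with $m_i:=|J_i|$ and $m_1\ge\dots\ge m_q\ge1$. For $t\in(0,\infty)^q$, set $\alpha_j:=t_i$ for $j\in J_i$, and put

$$
f_j^t:=G_j+\alpha_jh_j,\qquad f^t:=\max_{j\in J}f_j^t,\qquad S_t:=\{x:f^t(x)\le0\}.
$$

Then $S_t$ is the solution set of $(\mathrm{SR}_\alpha)$. The case $q=p$ is that of *independent radii*.

**Definition 1.** *Let $A:=\{t\in(0,\infty)^q:S_t\ne\emptyset\}$. For $t\in A$, let $\tau(t)$ be the least constant such that*

$$
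d(x,S_t)\le\tau(t)[f^t(x)]_+\quad\text{for all }x\in\mathbb R^n.
$$

*The tail of $\tau$ is $V(T):=\operatorname{vol}\{t\in A:\tau(t)>T\}$.*

The function $\tau$ is finite by [4]. It is semialgebraic, and hence measurable. Except in Proposition 2, we assume:

**(B)** The nominal solution set $X:=\{x:G_j(x)\le0,\ j\in J\}$ is nonempty and bounded.

Put $D:=\operatorname{diam}X$ and $R:=\max_{x\in X}\|\hat x\|$. If $x\in S_t$, then $x\in X$ and $\alpha_j\le-G_j(x)/r$. We can therefore fix $b\ge1$ with $A\subset(0,b]^q$.

**Remark 1.** If $t+s\mathbf 1\in A$ with $s>0$, then $f^t\le-rs$ at some point. Robinson's estimate gives $\tau(t)\le D/(rs)$, and hence $V(T)=O(1/T)$.

**Definition 2.** *A point $x$ is regular if, for each $j$, exactly one vertex $z_j^x$ of $Z_j$ attains $h_j(x)$. The shape rank of $(Z_j)_{j\in J}$ is*

$$
k:=\min\Big\{n,\ \max_{x\text{ regular}}\dim\operatorname{span}\{z_1^x,\dots,z_p^x\}\Big\}.
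$$

Regular points form an open dense set. The first lemma contains standard subgradient estimates; compare [5,6].

**Lemma 1.** *Let $f$ be the maximum of finitely many affine pieces, let $S:=\{f\le0\}\neq\emptyset$, and let $\tau$ be its least global error bound constant.*

(i) *If $\tau>T>0$, then there are a point $x$ with $f(x)=0$ and a convex combination $\omega$ of pieces active at $x$ such that $\|\nabla\omega\|<1/T$.*

(ii) *Suppose that, near $x$, the function $f$ is the maximum of affine functions that vanish at $x$ and have linearly independent gradients. Then $\tau\ge1/\|v\|$ for every convex combination $v$ of these gradients.*

**Proof.** (i) Take $x'\notin S$ with $d(x',S)>Tf(x')$, and let $x$ be its projection onto $S$. Then $f(x)=0$. The normal cone of the polyhedron $S$ at $x$ is generated by the active gradients. Thus $x'-x$ is a positive multiple of $\nabla\omega$ for a convex combination $\omega$ of active pieces. Now $f(x')\ge\omega(x')=\|\nabla\omega\|\,d(x',S)$.

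(ii) Choose $x'$ near $x$ at which all these functions take the same positive value. Then $v\in\partial f(x')$, so $0<f(x')\le\|v\|\,d(x',S)$. □

We repeatedly use the fact that a minor of $P_0+sP_1$ has degree at most $\operatorname{rank}P_1$ in $s$. The next lemma rests on the polynomial kernel vectors familiar from Kronecker's theory of pencils [14].

**Lemma 2.** *Let $P(s)=P_0+sP_1$ with $1\le\operatorname{rank}P_1\le m$. Let $\mathcal M$ be the matrix, in the monomial bases, of the map $u(s)\mapsto P(s)u(s)$ on vector polynomials of degree less than $m$. Denote its least positive singular value by $\sigma(\mathcal M)$. Suppose that $s_0\in[0,b]$ maximizes $\operatorname{rank}P(s)$ over $\mathbb R$ and that $P(s_0)y=0$. Then there is $y'$ with*

$$
P(s_0)y'=-P_1y,\qquad \|y'\|\le\frac{(1+b)^m\|P_1y\|}{\sigma(\mathcal M)}.
$$

**Proof.** Choose a square submatrix $B(s)$ of order $\operatorname{rank}P(s_0)$ that is invertible at $s_0$. Let $C(s)$ be the rest of its rows, and split $y=(y^B,y^C)$ accordingly. Put

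$$
y(s):=\frac{\big(-\operatorname{adj}B(s)\,C(s)y^C,\ \det B(s)\,y^C\big)}{\det B(s_0)}.
$$

By Cramer's rule, its entries are linear combinations of minors of $P(s)$, so they have degree at most $m$. Also $y(s_0)=y$. The chosen rows annihilate $y(s)$, and they span the row space of $P(s)$ whenever $\det B(s)\ne0$. Hence $P(s)y(s)\equiv0$.

It follows that $u(s):=(y(s)-y)/(s-s_0)$ has degree less than $m$ and satisfies $P(s)u(s)\equiv-P_1y$. The least-norm solution of this identity has coefficient norm at most $\|P_1y\|/\sigma(\mathcal M)$. Its value at $s_0$ is the required $y'$. □

The last lemma is a sublevel set estimate of a well-known type; see [15]. We include a proof because we need its constants.

**Lemma 3.** *Let $Q\ne0$ be a real polynomial of degree at most $\mu$ in each variable, where $\mu\ge1$. Let $c\,t_1^{d_1}t_2^{d_2}\cdots$ be its lexicographically leading term. Let $\mathbb P$ be the uniform probability on an axis-parallel cube of side $w$, and put $\Gamma:=\max\{1,2\mu/w\}$. For $\eta>0$ and $0<\theta<1/\mu$,*

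$$
\mathbb P(|Q|\le\eta)\le\left(\frac{\Gamma^{\sum_l d_l}\,\eta}{|c|}\right)^{\theta}\prod_{l\ge2}\frac1{1-\theta d_l}.\tag{1}
$$

*If each monomial of $Q$ has at most $\nu$ exponents equal to $\mu$, where $\nu\ge1$, then*

$$
\mathbb P(|Q|\le\eta)=O\big(\eta^{1/\mu}(\log(1/\eta))^{\nu-1}\big)\quad\text{as }\eta\downarrow0.\tag{2}
$$

**Proof.** First let $Q$ have one variable and degree $d\ge1$. Any point with $|Q|\le\eta$ lies within $(\eta/|c|)^{1/d}$ of a complex root. Thus $\mathbb P(|Q|\le\eta)\le\min\{1,(\Gamma^d\eta/|c|)^{1/d}\}$. Consequently,

$$
\mathbb P(|Q|\le\eta)\le(\Gamma^d\eta/|c|)^\theta,\qquad \mathbb E|Q|^{-\theta}\le\frac{(\Gamma^d/|c|)^\theta}{1-\theta d}.
$$

Both inequalities also hold for $d=0$. To obtain (1), apply the first in $t_1$, and then apply the second to the successive leading coefficients in $t_2,t_3,\dots$.

For (2), put first a variable of degree $\mu$, if there is one. Then at most $\nu-1$ of $d_2,d_3,\dots$ equal $\mu$. Take $\theta=(1-1/\log(1/\eta))/\mu$ in (1). □

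## 3. Characterizations of the Size of the Error Bound Constant

The main step is to show that a large constant imposes two conditions on separate variables. One radius must be nearly maximal, and a polynomial in the *other* radii must nearly vanish. Here the rank-one dependence of each active row on its radius is essential. It plays a loosely analogous role in Minami's estimate for random operators [16].

**Proposition 1.** *Assume (B). There are a constant $C_0$, a null set $\mathcal N$, and finite sets $\mathcal Q_i$ of nonzero polynomials in $(t_l)_{l\ne i}$ with the following properties.*

(i) *If $t\in A\setminus\mathcal N$ and $\tau(t)>T>0$, then, for some $i$ and some $Q\in\mathcal Q_i$,*

$$
t+s\mathbf e_i\notin A\ \text{ for all }s>\frac{qD}{rT},\qquad\text{and}\qquad |Q(t)|\le\frac{C_0}{T}.\tag{3}
$$

(ii) *Each $Q\in\mathcal Q_i$ has degree at most $m_im_l$ in $t_l$.*

(iii) *If $q=p$, each $Q\in\mathcal Q_i$ has total degree at most $k-1$.*

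**Proof.** *Step 1: a nearly maximal radius.* The pieces of $f^t$ are $\ell+\alpha_jz$, where $\ell\in L_j$ and $z$ is a vertex of $Z_j$. Let $\tau(t)>T$, and take $x$ and $\omega$ from Lemma 1(i). Since $\omega(x)=0$, we have $\omega=(\nabla\omega,\langle\nabla\omega,x\rangle)$, so $\|\omega\|\le R/T$.

Let $\lambda_j$ be the total weight in $\omega$ of the pieces of constraint $j$. Choose $i$ with

$$
\sum_{j\in J_i}\lambda_j\ge1/q.
$$

Suppose that $s\ge0$ and $x'\in S_{t+s\mathbf e_i}$. Then $f_j^t(x')\le-sr$ for $j\in J_i$, and $f_j^t(x')\le0$ for all other $j$. Therefore

$$
-D/T\le\omega(x')\le-sr/q.
$$

This proves the first part of (3).

*Step 2: finitely many matrices.* Put $I:=\{j:f_j^t(x)=0\}$. For $j\in I$, choose $\ell_j\in L_j$ attaining $G_j(x)$. Choose also a sequence of regular points tending to $x$ along which the tuple of maximizing vertices is constant, say $(z_j)_{j\in J}$. Then $z_j(x)=h_j(x)$.

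Form the matrix $M(t)$ with the following rows, for $j\in I$:

- the row $\ell_j+\alpha_jz_j$;
- the differences $\ell-\ell_j$, for all $\ell\in L_j$ attaining $G_j(x)$;
- the differences $z-z_j$, for all vertices $z$ of $Z_j$ attaining $h_j(x)$.

At the given $t$ we have $M(t)\hat x=0$. Moreover,

$$
\omega-\sum_{j\in I}\lambda_j(\ell_j+\alpha_jz_j)\quad\text{lies in the span of the difference rows.}\tag{4}
$$

As a function of the radii, $M(t)=M_0+\sum_l t_lM_l$, with $\operatorname{rank}M_l\le m_l$ and $M_i\neq0$. Only finitely many pairs $(M(\cdot),i)$ can arise.

For each such pair, regard $M(t)$ as a pencil in $t_i$, and let $\mathcal M$ be the matrix of Lemma 2 with $m=m_i$. It depends only on $(t_l)_{l\ne i}$. Let $\varrho$ be its maximal rank, and choose a minor $Q\not\equiv0$ of order $\varrho$. These minors form $\mathcal Q_i$. The coefficient of $t_l$ in $\mathcal M$ is the map $u\mapsto M_lu$, whose rank is at most $m_im_l$. This proves (ii).

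Let $\mathcal N$ consist of all $t$ at which one of the matrices $M(t)$ has less than its maximal rank, one of the chosen minors vanishes, or one of the pieces $\ell+\alpha_jz$ is the zero vector. It is a null set.

*Step 3: a small minor.* Suppose that $t\notin\mathcal N$. Apply Lemma 2 with $y=\hat x$ to obtain $y'$ with $M(t)y'=-M_i\hat x$. The difference rows annihilate $y'$. By (4),

$$
\langle\omega,y'\rangle=-\sum_{j\in J_i}\lambda_jh_j(x)\le-\frac rq.
$$

Hence

$$
\frac rq\le\frac RT\cdot\frac{(1+b)^{m_i}\|M_i\|R}{\sigma(\mathcal M)}.
$$

Since $\mathcal M$ has rank $\varrho$, its minors of that order are bounded by the product of its positive singular values. Thus

$$
|Q(t)|\le\sigma(\mathcal M)\|\mathcal M\|^{\varrho-1}
\le\frac{qR^2(1+b)^{m_i}\|M_i\|\,\|\mathcal M\|^{\varrho-1}}{rT}.\tag{5}
$$

Maximizing over the finitely many pairs and over $[0,b]^q$ gives $C_0$ and completes (i).

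*Step 4: independent radii.* Let $J_i=\{i\}$. Now $\mathcal M$ consists of $M(t)|_{t_i=0}$ stacked on $M_i$, so it contains the constant rows $\ell_i$ and $z_i$. For $t\notin\mathcal N$, the vector $\ell_i+t_iz_i$ is nonzero and orthogonal to $\hat x$, while $z_i(x)>0$. Thus $\ell_i$ and $z_i$ are independent, and we may discard the pairs for which they are not.

Extend these two rows to a basis of the row space of $\mathcal M$ over the field of rational functions. In Step 2, we can then choose $Q$ to use both rows. The coefficient of $\prod_{j\in I'}t_j$ in $Q$, if nonzero, is a minor that uses the rows $\ell_i$, $z_i$ and $z_j$, $j\in I'$. These vectors must be independent. Hence $|I'|+2\le n+1$ and $|I'|+1\le\dim\operatorname{span}\{z_j:j\in J\}$. Therefore $|I'|\le k-1$. □

Let $\mathbb P$ be the uniform probability on an axis-parallel cube of side $w$ in $[0,b]^q$. With the other radii fixed, the first condition in (3) confines $t_i$ to an interval of length $qD/(rT)$. Fubini's theorem gives

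$$
\mathbb P\big(t\in A,\ \tau(t)>T\big)\le\frac{qD}{rwT}\sum_{i=1}^q\min\Big\{1,\sum_{Q\in\mathcal Q_i}\mathbb P\big(|Q|\le C_0/T\big)\Big\}.\tag{6}
$$

**Theorem 1.** *Assume (B). If $q=1$, then $\tau$ is bounded on $A$. If $q\ge2$, put $\nu:=|\{l\ge2:m_l=m_2\}|$. There is a constant $C$, depending on the data, such that*

$$
V(T)\le C\,T^{-1-1/(m_1m_2)}(\log T)^{\nu-1}\quad\text{for all }T\ge2.
$$

*In particular, $\int_A\tau(t)^\beta\,dt<\infty$ for $0<\beta<1+1/(m_1m_2)$.*

**Proof.** Let $q\ge2$ and $\mu:=m_1m_2$. For each $i$, we have $m_im_l\le\mu$ for all $l\ne i$, with equality for at most $\nu$ indices $l$. The tail bound follows from Proposition 1(ii), (2) and (6). The last assertion follows from $\int_A\tau^\beta=\beta\int_0^\infty T^{\beta-1}V(T)\,dT$.

If $q=1$, all the polynomials $Q$ are nonzero constants. By (3), $\tau\le T_0$ almost everywhere on $A$ for some $T_0$. Let $t\in A$. Since $A$ contains $\prod_i(0,t_i]$, there is a coordinatewise increasing sequence $t^{(N)}\to t$ with $\tau(t^{(N)})\le T_0$. The compact sets $S_{t^{(N)}}$ decrease to $S_t$, and $f^{t^{(N)}}\le f^t$. Passing to the limit in the error bound gives $\tau(t)\le T_0$. □

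For the lower bounds, we use the following choice of nominal data. Let $x^0$ be regular, and write $z_j:=z_j^{x^0}$ and $c_j:=h_j(x^0)$. Given a nonempty $I\subset J$ and affine functions $\ell_j$ with $\ell_j(x^0)=-c_j$ for $j\in I$, put

$$
G_j(x):=\begin{cases}\max\{\ell_j(x),\ 2c_j(\|x-x^0\|_\infty-1)\},&j\in I,\\ -2c_j,&j\notin I.\end{cases}\tag{7}
$$

Then (B) holds. On a fixed neighborhood of $x^0$, we have $f_j^t=\ell_j+\alpha_jz_j$ for $j\in I$, and $f_j^t<0$ for $j\notin I$ provided that $\alpha_j\le1$.

The next construction treats products of polynomials as linear constraints, as in the reformulation-linearization technique [17]. We apply it to polynomials that vanish to order $m_1m_2$ along a curve through the origin.

**Theorem 2.** *Let $q\ge2$ and $n\ge m_1+m_2$. Suppose that the vertices $z_j^{x^0}$, $j\in J_1\cup J_2$, are linearly independent at some regular point $x^0$. Then there are nominal data satisfying (B) and a constant $c>0$ such that*

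$$
V(T)\ge c\,T^{-1-1/(m_1m_2)}\quad\text{for all large }T.
$$

*For these data, $\int_A\tau(t)^{1+1/(m_1m_2)}\,dt=\infty$.*

**Proof.** *Step 1: spaces of polynomials.* Put $\mu:=m_1m_2$. Let $\mathcal P_{d_1,d_2}$ be the space of real polynomials of degree at most $d_i$ in $u_i$, $i=1,2$, and let $\mathcal P:=\mathcal P_{m_1-1,m_2-1}$. Put $\varphi(\zeta):=-\varepsilon\zeta-\zeta^{m_2}$, and consider the ring homomorphism

$$
\pi:\mathbb R[u_1,u_2]\to\mathbb R[\zeta]/(\zeta^\mu),\qquad \pi(F):=F(\varphi(\zeta),\zeta).
$$

For $\varepsilon=0$, it maps the monomials of $\mathcal P$ to $1,\zeta,\dots,\zeta^{\mu-1}$, up to sign. Fix $\varepsilon>0$ so small that $\pi|_{\mathcal P}$ is still bijective. Define

$$
W:=\mathcal P_{m_1,m_2}\cap\ker\pi,\quad W_1:=\mathcal P_{m_1-1,m_2}\cap\ker\pi,\quad W_2:=\mathcal P_{m_1,m_2-1}\cap\ker\pi.
$$

Then $\dim W=m_1+m_2+1$ and $\dim W_i=m_i$. Also $W_1\cap W_2=\{0\}$ and $u_iW_i\subset W$. For $F\in W$, let $y_0(F)$ be the coefficient of $\zeta^\mu$ in the polynomial $F(\varphi(\zeta),\zeta)$. Note that $y_0$ vanishes on $u_iW_i$.

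For $s\in\mathbb R$, define $H_s,\Psi_s\in\mathcal P$ by

$$
\pi(H_s)=\frac{\zeta^\mu-s^\mu}{\zeta-s},\qquad \pi(\Psi_s)=\frac{\varphi(\zeta)-\varphi(s)}{\zeta-s},
$$

where the quotients are computed in $\mathbb R[\zeta]$. Both depend polynomially on $s$. Put

$$
B_1(s):=(u_2-s)H_s+s^\mu,\qquad B_2(s):=-(u_1-\varphi(s))H_s-s^\mu\Psi_s.
$$

Applying $\pi$ shows that $B_i(s)\in W_i$. Direct expansion gives

$$
(\varphi(s)-u_1)B_1(s)+(s-u_2)B_2(s)=s^\mu\big(\varphi(s)-u_1+(u_2-s)\Psi_s\big).\tag{8}
$$

We have $y_0(B_1(0))=1$ and $y_0(B_2(0))=-\varphi'(0)>0$. In the affine hyperplane $\{y_0=1\}$ of $W_i$, take a simplex with vertices $F_j$, $j\in J_i$, and barycenter $B_i(0)/y_0(B_i(0))$. These vertices form a basis of $W_i$. For small $s$,

$$
B_i(s)=\sum_{j\in J_i}\beta_j(s)F_j,
$$

with all $\beta_j(s)$ lying between two positive constants.

*Step 2: the nominal data.* Let $I:=J_1\cup J_2$. Complete $(F_j)_{j\in I}$ to a basis of $W$ by an element $E$ with $y_0(E)=0$. Since $|I|\le n$, there is an affine function $\chi\notin\operatorname{span}\{z_j:j\in I\}$. After subtracting a multiple of one of these $z_j$, we may assume that $\chi(x^0)=0$.

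Define a linear injection $\iota:W\to\mathbb R^{n+1}$ by $\iota F_j:=z_j/c_j$ and $\iota E:=\chi$. Then $(\iota F)(x^0)=y_0(F)$ for all $F\in W$. Use (7) with

$$
\ell_j:=-z_j-c_j\,\iota(u_iF_j),\qquad j\in J_i,\quad i=1,2.
$$

Write $t_i=1+\delta_i$ for $i=1,2$, and take $t_l\in(0,1)$ for $l\ge3$. Near $x^0$,

$$
f_j^t=c_j\,\iota\big((\delta_i-u_i)F_j\big),\qquad j\in J_i,\quad i=1,2.\tag{9}
$$

*Step 3: a set of radii with large constants.* Let

$$
\delta=(\varphi(s)+\gamma s^\mu,\ s),\qquad 0<s<\eta,\quad|\gamma|<\eta,\tag{10}
$$

where $\eta$ is small. For $F\in W$, we have $s^{-\mu}F(\delta)=y_0(F)+O(s+|\gamma|)$. The adjoint of $\iota$ is surjective and sends $\hat x^0$ to $y_0$. Hence some vector close to $\hat x^0$ is sent to the functional $F\mapsto s^{-\mu}F(\delta)$. Rescale this vector to have last coordinate $-1$. We obtain a point $x$ close to $x^0$ such that $F\mapsto(\iota F)(x)$ is a multiple of evaluation at $\delta$. All the functions (9) vanish at $x$, so $t\in A$.

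These functions are linearly independent. Indeed, a relation among them gives

$$
(\delta_1-u_1)F+(s-u_2)F'=0,\qquad F\in W_1,\quad F'\in W_2.
$$

Then $F=(u_2-s)H$ with $H\in\mathcal P$, and $(\zeta-s)\pi(H)=0$. Since $s\ne0$, the element $\zeta-s$ is invertible modulo $\zeta^\mu$. Thus $H=0$ and $F=F'=0$. Independent affine functions with a common zero have independent gradients, so Lemma 1(ii) applies at $x$.

By (8)–(10), the affine function

$$
\sum_{j\in I}\frac{\beta_j(s)}{c_j}f_j^t=\iota\big((\delta_1-u_1)B_1(s)+(s-u_2)B_2(s)\big)
$$

has coefficients of order $O(s^\mu)$. Its weights are bounded below, so $\tau(t)\ge c's^{-\mu}$ for some $c'>0$. For fixed $s$, the coordinate $\delta_1$ in (10) fills an interval of length $2\eta s^\mu$. Therefore, for large $T$,

$$
V(T)\ge\int_0^{(c'/T)^{1/\mu}}2\eta s^\mu\,ds=c\,T^{-1-1/\mu}.
$$

It follows that $\int_1^\infty T^{1/\mu}V(T)\,dT$ diverges. □

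**Remark 2.** Polytopes satisfying the hypothesis of Theorem 2 exist for every partition with $q\ge2$ and $n\ge m_1+m_2$. Take affine functions $z_j$ that are positive at $x^0$ and independent for $j\in J_1\cup J_2$. Let $Z_j$ be the convex hull of $z_j$ and a sufficiently small cube centered at the origin.

We now turn to independent radii, the model of [3]. Here the worst-case tail can be found for every tuple of polytopes.

**Theorem 3.** *Let $q=p$, and let $(Z_j)_{j\in J}$ have shape rank $k$.*

(i) *If $k=1$, then $\tau$ is bounded on $A$ for all nominal data satisfying (B).*

(ii) *If $k\ge2$, then, for all nominal data satisfying (B), there is $C$ such that*

$$
V(T)\le C\,T^{-2}(\log T)^{k-2}\quad\text{for all }T\ge2.
$$

(iii) *If $k\ge2$, then there are nominal data satisfying (B) and $c>0$ such that*

$$
V(T)\ge c\,T^{-2}(\log T)^{k-2}\quad\text{for all large }T.
$$

**Proof.** By Proposition 1, each $Q$ has degree at most one in each variable and total degree at most $k-1$. If $k=1$, these polynomials are constant, and the last paragraph of the proof of Theorem 1 gives (i). If $k\ge2$, then (ii) follows from (6) and (2), with $\mu=1$ and $\nu=k-1$.

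For (iii), choose a regular $x^0$ and relabel the constraints so that $z_1,\dots,z_k$ are independent. Since $k\le n$, there is an affine function $\chi_1$ outside their span with $\chi_1(x^0)=0$. Put

$$
\chi_j:=\frac{c_1}{c_j}z_j-z_1\quad(2\le j\le k),\qquad \xi_j:=\frac{\chi_j}{z_1}\quad(1\le j\le k).
$$

The functions $\chi_j$ are independent and vanish at $x^0$. Hence $\xi=(\xi_1,\dots,\xi_k)$ is a submersion near $x^0$, with $\xi(x^0)=0$.

Use (7) with $I=\{1,\dots,k\}$, $\ell_1:=-z_1+\chi_1$ and $\ell_j:=-z_j-\chi_{j-1}$ for $2\le j\le k$. Write $t_j=1+c_1\delta_j/c_j$ for $j\le k$, and take the other radii in $(0,1)$. Near $x^0$,

$$
f_1^t=z_1\cdot(\delta_1+\xi_1),\qquad f_j^t=z_1\cdot\big(\delta_j(1+\xi_j)-\xi_{j-1}\big)\quad(2\le j\le k).
$$

Fix a small $\eta>0$. Choose values $\delta_2,\dots,\delta_k,\xi_k\in(0,\eta)$, and set

$$
\xi_{j-1}:=\delta_j(1+\xi_j)\quad(j=k,\dots,2),\qquad\delta_1:=-\xi_1.
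$$

These values of $\xi$ are attained at a point $x$ near $x^0$, and $f_1^t(x)=\dots=f_k^t(x)=0$. Put $\Delta:=\delta_2\cdots\delta_k$. As $\xi_k$ varies, $\delta_1$ fills an interval of length $\eta\Delta$.

Up to the common factor $z_1(x)$, the active gradients at $x$ are $\nabla\xi_1$ and $\delta_j\nabla\xi_j-\nabla\xi_{j-1}$, $2\le j\le k$. They are independent. Give the first one weight $1$, and give the $j$th one weight $\prod_{l=2}^{j-1}\delta_l$. The weighted sum telescopes to $\Delta\nabla\xi_k$, and the total weight is at least one. Lemma 1(ii) gives $\tau(t)\ge c'/\Delta$. Consequently,

$$
V(T)\ge c''\int_{(0,\eta)^{k-1}\cap\{\Delta<c'/T\}}\Delta\,d\delta_2\cdots d\delta_k.
$$

A product of $k-1$ independent uniform variables on $(0,1)$ has density $(\log(1/s))^{k-2}/(k-2)!$. The integral is therefore of order $T^{-2}(\log T)^{k-2}$. □

**Corollary 1.** *Let $q=p$ and $n\ge2$. Then $\tau$ is bounded on $A$ for every choice of nominal data satisfying (B) if and only if $h_1,\dots,h_p$ are positive multiples of one another.*

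**Proof.** By Theorem 3, boundedness for all such data is equivalent to $k=1$. If the $h_j$ are proportional, then so are their maximizing vertices at each regular point, and $k=1$. Conversely, let $k=1$. Since $n\ge2$, the vertices $z_j^x$ and $z_1^x$ are proportional at each regular $x$. The continuous function $h_j/h_1$ then takes finitely many values on a dense set, so it is constant. □

The next example shows a blow-up that is invisible when all radii are equal.

**Example 1.** Let $n=p=2$, and let $O$ be the $\ell_1$-ball of radius $1/10$ about the origin of $\mathbb R^3$. Take

$$
Z_1=\operatorname{conv}(O\cup\{(0,0,-1)\}),\qquad Z_2=\operatorname{conv}(O\cup\{(0,1,-1)\}),
$$

$$
G_1(x)=\max\{x_1-1,\ 4\|x\|_\infty-2\},\qquad G_2(x)=-x_1-x_2-1.
$$

Then $X\subset[-\frac12,\frac12]^2$, and on this square $h_1=1$ and $h_2=1+x_2$. The point $0$ is feasible for $t=(1,1)$. For $t=(1+\delta,1+\delta)$ with $\delta>0$, feasibility would require $\delta(1+x_2)\le x_1\le-\delta$, which is impossible on $X$. Thus the radius of robust global error bound in the sense of [3] is $1$. By Theorem 1 with $q=1$, one constant works for all $t=(s,s)$ with $0<s\le1$.

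Now let $t=(1-\delta,1+\delta)$ with $0<\delta<1/3$. Both constraints are active at $(\delta,0)$, with gradients $(1,0)$ and $(-1,\delta)$. Lemma 1(ii) gives

$$
\tau(1-\delta,1+\delta)\ge2/\delta.
$$

The constant $C$ in Theorem 1 can be very large. Its effect on the mean of $\tau$, however, is only logarithmic.

**Corollary 2.** *Assume (B), and let $K\subset[0,\infty)^q$ be an axis-parallel cube of side $w$. Suppose that the sets $L_j$, the vertex lists of the $Z_j$, and $K$ are rational, with total binary length $N$. Then, for an absolute constant $c$,*

$$
\frac1{\operatorname{vol}K}\int_{A\cap K}\tau(t)\,dt\le\Big(1+\frac{q^2D}{rw}\Big)N^{c}.
$$

**Proof.** Put $\kappa:=1+q^2D/(rw)$. Standard bounds for rational polyhedra show that $R$, $1/r$, $1/w$ and $\kappa$ are at most $2^{N^{O(1)}}$. We can choose $b$ of the same size with $A\cup K\subset[0,b]^q$.

There are at most $2^{N^{O(1)}}$ matrices $\mathcal M$ in Proposition 1. They have polynomial dimensions, and their coefficients have numerators and a common denominator of size at most $2^{N^{O(1)}}$. By (5), $C_0\le2^{N^{O(1)}}$. Every nonzero coefficient of every $Q$ has absolute value at least $2^{-N^{O(1)}}$.

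Apply (1) with $\mu=p^2$ and $\theta=1/(2p^2)$. Then (6) gives

$$
\mathbb P\big(t\in A,\ \tau(t)>T\big)\le\frac\kappa T\min\{1,(\Lambda/T)^\theta\}
$$

for some $\Lambda$ with $\kappa\le\Lambda\le2^{N^{O(1)}}$. Integrate over $T$, using the trivial bound $1$ on $(0,\kappa)$. The mean is at most $\kappa(1+\log(\Lambda/\kappa)+1/\theta)$. □

Finally, we examine the role of (B). Let $G_j^\infty$, $h_j^\infty$ and $(f^t)^\infty$ be the recession functions, that is, the maxima of the linear parts of the pieces. Since $h_j^\infty(d)\ge r\|d\|$, we may define

$$
\psi(t):=\min_{\|d\|=1}\max_{j\in J}\Big(\alpha_j+\frac{G_j^\infty(d)}{h_j^\infty(d)}\Big).
$$

This function is continuous and satisfies $\psi(t+s\mathbf 1)=\psi(t)+s$. For $t\in A$, the set $S_t$ is bounded exactly when $\psi(t)>0$.

**Proposition 2.** *Let the nominal data be arbitrary, and let $K$ be a sufficiently small cube centered at $t^0\in(0,\infty)^q$. Put $V_K(T):=\operatorname{vol}\{t\in A\cap K:\tau(t)>T\}$.*

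(i) *If $\psi(t^0)<0$, then $K\subset A$ and $\tau$ is bounded on $K$.*

(ii) *If $\psi(t^0)>0$, then the upper bounds of Theorems 1 and 3 hold with $A\cap K$ and $V_K$ in place of $A$ and $V$.*

(iii) *If $\psi(t^0)=0$ and $t^0\in\operatorname{int}A$, then $c/T\le V_K(T)\le C/T$ for some $c,C>0$ and all large $T$. In particular, $\int_K\tau=\infty$.*

**Proof.** (i) If $\psi(t)<0$, some unit vector $d$ satisfies $(f^t)^\infty(d)\le r\psi(t)$. Thus $t\in A$, and every subgradient of $f^t$ has norm at least $r|\psi(t)|$. Lemma 1(i) gives

$$
\tau(t)\le\frac1{r|\psi(t)|}.\tag{11}
$$

(ii) Take $t^1=t^0-\varepsilon\mathbf 1$ with $\varepsilon>0$ so small that $t^1>0$ and $\psi(t^1)>0$. If $S_{t^1}$ is empty, then so is $A\cap K$. Otherwise, apply the theorems to the nominal data $f_j^{t^1}$, which satisfy (B).

(iii) There are $x^1$ and $\varepsilon>0$ with $f^t(x^1)\le-\varepsilon$ for all $t\in K$. There is also $C_1>0$ with $|f^t-(f^t)^\infty|\le C_1$ on $\mathbb R^n$ for all $t\in K$.

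Let $t\in K$ with $\psi(t)>0$. Since $(f^t)^\infty(x)\ge r\psi(t)\|x\|$, the set $S_t$ lies in the ball of radius $R_t:=C_1/(r\psi(t))$ about $0$. Comparison with $x^1$ shows that every subgradient at a zero of $f^t$ has norm at least $\varepsilon/(2R_t)$. Hence $\tau(t)\le2R_t/\varepsilon$.

If $d$ attains the minimum defining $\psi(t)$, then $(f^t)^\infty(d)=O(\psi(t))$. The point $2R_td$ is at distance at least $R_t$ from $S_t$, while its residual is bounded uniformly in $t$. Thus $\tau(t)$ is of exact order $1/\psi(t)$ where $\psi(t)>0$.

Since $\psi$ increases at unit speed along $\mathbf 1$, both $K\cap\{0<\psi<\eta\}$ and $K\cap\{|\psi|<\eta\}$ have volume of order $\eta$ as $\eta\downarrow0$. Together with (11), this proves (iii). □

Case (iii) already occurs for $n=p=1$. Take $G_1(x)=-x-2$, $h_1(x)=|x|+1$ and $t^0=1$. Then $A=(0,2]$ and $\psi(t)=t-1$.

## 4. Conclusions

We have measured the set of radii at which a robust piecewise linear system has only a poor global error bound. For a bounded nominal solution set and at least two groups of constraints, the integrability threshold is $1+1/(m_1m_2)$, and it is sharp when $n\ge m_1+m_2$. For independent radii, the shape rank of the polytopes determines the exact worst-case tail. Without boundedness, the mean of the constant is infinite near any interior point of $A$ at which the solution set changes from unbounded to bounded.

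Two questions remain open. The logarithmic factor in Theorem 1 is absent when $\nu=1$, and Theorem 3 settles it for independent radii, but we have not determined it for the other partitions. Also, Proposition 2 does not cover boundary points of $A$ at which $\psi$ vanishes.
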